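# Breadth-First Scheduling Stochastically Minimizes the Resolution Time of Fair Multichannel Contention Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contention tree algorithm with parallel channels must decide in every time slot which collisions to split. Existing analyses fix this choice and compute the delay. We ask which choice is best. We consider a batch of $N$ contenders, fair $Q$-ary splitting, contention frames that are transmitted whole, and feedback that does not reveal collision sizes. In this model, breadth-first exploration that does not wait for the end of a level maximizes the probability of finishing by any deadline, among all adaptive schedules. The result is exact for every $N$ and every sequence of channel counts, and it allows multi-packet reception and a constant feedback delay. For binary trees on the collision channel with immediate feedback, we find the optimal mean up to an additive constant. With a fixed number $G\ge2$ of frames per slot, the level-by-level algorithm MP-CTA then loses asymptotically an explicit multiple of $\log N$ slots. For the access delay the ranking is reversed: on the collision channel with $Q\le3$ and exactly one frame per slot, depth-first is stochastically best and breadth-first is worst.

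## I. Introduction

Random access protocols let devices share a medium without reservations, at the price of collisions. Tree algorithms [1], [2] resolve a collision by splitting its contenders at random until each of them is decoded. On one channel with immediate feedback, the total time does not depend on the order in which the collisions are treated. On parallel channels it does, because channels stay idle whenever too few collisions are waiting.

Gürsu, Martínez Alba and Kellerer [3] proposed the Multichannel Parallel Contention Tree Algorithm (MP-CTA), which explores the tree level by level on a fixed number of channels. Its delay distribution was later used for admission control under deadlines [4]. In [3], breadth-first exploration is chosen on the intuition that it is the faster way to traverse the tree. This raises a question that, to our knowledge, has not been studied: *among all ways of scheduling a contention tree on parallel channels, which one finishes first?*

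The scheduler does not see the tree in advance, and the hidden collision sizes are dependent. One might therefore expect the answer to vary with the number of contenders, the number of channels and the deadline. We prove that, for fair splitting and whole frames, one schedule is optimal for all of them: keep the collisions in a first-in first-out queue and fill every time slot from it (Theorem 2). This is MP-CTA with the barrier between levels removed.

The proof shows that breadth-first exploration stochastically maximizes the entire trajectory of the number of waiting collisions, and that depth-first exploration minimizes it (Theorem 1). In the binary setting of [3] we then evaluate the optimum and the cost of the barrier (Theorems 3 and 4). We also treat the access delay (Theorem 5) and give a condition under which the optimality extends to other branching trees (Theorem 6).

Section II describes the model and earlier work. Section III contains the analysis. Section IV gives numerical values, and Section V concludes the paper.

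## II. Background

### A. Contention Tree Algorithms

Fix integers $Q\ge2$, $K\ge1$ and $N>K$. Each of the $N$ contenders holds an infinite string of independent uniform symbols from $\{1,\dots,Q\}$. A *node* $v$ at level $|v|=m$ is a string of length $m$, and $n_v$ is the number of contenders whose string starts with $v$. The node is a *collision* if $n_v>K$. The case $K=1$ is the collision channel, and $K>1$ is multi-packet reception [5]. The total number $W$ of collisions is almost surely finite.

To *serve* a collision is to transmit its *contention frame*, which consists of its $Q$ children and occupies $Q$ channels for one time slot. For each child, the central station either decodes all its contenders or learns only that it is a collision. A collision that has been detected but not served is *pending*. Initially only the root is pending.

### B. Preliminaries

**Definition 1.** A *history* is the list of collisions served so far, with their outcomes. An *order* selects the next pending collision from the history and an independent random seed. It may depend on $N$. The breadth-first order BF always selects a smallest level, and the depth-first order DF a largest level. Ties are broken lexicographically.

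**Definition 2.** Fix integer capacities $G_1,G_2,\ldots\ge0$ and an integer feedback delay $\delta\ge1$. The root is *available* from slot 1, and a collision detected in slot $t\ge1$ is available from slot $t+\delta$. A *schedule* serves at most $G_t$ available pending collisions in slot $t$. It may use $N$, the capacities, an independent seed and the outcomes of all earlier slots. Its *resolution time* $T$ is the slot of the last frame, or $\infty$ if it never finishes.

**Definition 3.** The *FIFO schedule* queues collisions in the order of detection, breaking ties by level and then lexicographically. In each slot it serves as many available collisions from the head of the queue as the capacity permits. Its resolution time is $T^*$.

The *basic setting* is that of [3]: $Q=2$, $K=1$, $\delta=1$ and $G_t\equiv G$. If $X_m$ is the number of collisions at level $m$, then MP-CTA has resolution time

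$$T^{\rm MP}=\sum_{m\ge0}\lceil X_m/G\rceil. \tag{1}$$

The tree length in [3] also counts the slot of the initial collision, so it equals $T^{\rm MP}+1$.

### C. Earlier Work

*1) Fixed orders.* Delay analyses are available for one channel [6], for unlimited channels [7] and, under a Markov approximation, for MP-CTA [3]. Each evaluates a prescribed order. A split order is optimized in [8], but the objective there is a degree distribution for interference cancellation.

*2) Known trees.* Hu [9] gave an optimal parallel schedule for a known tree of unit tasks. Coffman and Liu [10] proved stochastic optimality of a greedy rule for known out-forests with exponential task times, under embedding conditions on the subtrees. These rules need the shape of the tree. Graham's bound [11] does not, but it is only an approximation guarantee.

*3) Unknown jobs and trees.* The closest result is that of Weber [12]. For independent jobs with a common log-concave density, serving those of least hazard rate minimizes the parallel makespan in distribution. Righter and Shanthikumar [13] proved related likelihood ratio results for one server. Jobs in these works do not branch. For branching jobs, an index rule maximizes discounted reward on one server [14], and suboptimality bounds are known on parallel servers [15]. Brázdil et al. [16] bound the tail of the memory used by single-server schedules.

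Our proof uses the interchange method of this literature and the classical Łukasiewicz encoding of trees. The new step is a coefficientwise comparison that controls the whole future of the exploration after an interchange, although the jobs branch and are dependent.

## III. Optimal Exploration of Contention Trees

Table I lists the main variables.

**Table I. Main variables**

| Variable | Meaning |
|---|---|
| $W$, $X_m$ | Number of collisions in the tree and at level $m$ |
| $S$ | Multiset of the levels of the pending collisions |
| $r$ | Number of contenders not yet decoded |
| $\xi_n$, $s_n$ | Collisions detected and contenders decoded in the $n$th frame |
| $C_\omega(n)$ | Collisions detected after $n$ frames, including the root |
| $u_k(m)$ | Weight of a level-$m$ collision with $k$ child collisions |

### A. Number of Time Slots Required to Complete the Tree

#### 1) Distribution

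A collision near the root tends to have a larger subtree. This fact alone does not justify serving it first.

**Example 1.** Consider a branching tree in which nodes at levels 1 and 2 independently have zero or two children with equal probability, and nodes at level 3 have none. Let $a$ at level 1 and $b$ at level 2 be pending. The subtree of $a$ can be coupled to contain that of $b$. Suppose that the next two slots have capacities 1 and 3. Serving $a$ first finishes within them with probability $(\frac12+\frac18)\frac12=\frac5{16}$. Serving $b$ first does so with probability $\frac12$.

We therefore need finer properties of contention trees. We first ignore time slots and compare orders.

**Definition 4.** The *word* of an order $\sigma$ is $\omega^\sigma=(\xi_1,\dots,\xi_W)$. For a word $\omega$ of length $W$, let

$$C_\omega(n)=1+\xi_1+\dots+\xi_{\min(n,W)}.$$

We write $\omega\le\omega'$ if the words have equal length and $C_\omega(n)\le C_{\omega'}(n)$ for all $n$. For random words, $\omega\le_{\rm st}\omega'$ means that $\mathrm E\Phi(\omega)\le\mathrm E\Phi(\omega')$ for every bounded nondecreasing $\Phi$.

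After $n\le W$ frames, exactly $C_\omega(n)-n$ collisions are pending.

**Definition 5.** Let $e_K(x)=\sum_{l=0}^Kx^l/l!$, and define

$$U_0(x)=\frac{e_K(x)^Q-e_K(Qx)}{(Qx)^{K+1}},\qquad U_k(x)=\binom Qk\frac{x^{(K+1)k}\,e_K(x)^{Q-k}}{(Qx)^{K+1}}\quad(1\le k\le Q).$$

For an indeterminate $z$, put $x_m=Q^{-m}z$ and $u_k(m)=U_k(x_{m+1})$. For polynomials in $z$, we write $f\succeq g$ if $f-g$ has nonnegative coefficients.

The numerator of $U_0$ is the part of $e_K(x)^Q$ of degree greater than $K$. Hence every $U_k$ is a polynomial with nonnegative coefficients. For $Q=2$ and $K=1$, they are $U_0=\frac14$, $U_1=\frac12(1+x)$ and $U_2=\frac14x^2$.

**Lemma 1.** *Condition on a history with state $(S,r)$.*

*(a) The strings of the $r$ remaining contenders are distributed as independent uniform strings conditioned on the following event: each lies in a pending node, and each pending node holds more than $K$ of them. In particular, the law of the next pair $(\xi,s)$ depends only on $(S,r)$ and on the level served.*

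*(b) Suppose that, from now on, the level served is determined by the letters observed so far. Let $k_1,\dots,k_n$ exhaust the pending collisions exactly at the last letter, and let $m_1,\dots,m_n$ be the corresponding levels. These letters occur with probability*

$$c(S,r)\,\big[z^{\,r-(K+1)|S|}\big]\prod_{i=1}^nu_{k_i}(m_i), \tag{2}$$

*where $c(S,r)>0$ depends only on the state.*

*Proof.* Given the seed, the history occurs exactly when the decoded contenders lie in the reported nodes and the others satisfy the event in (a). This proves (a).

For (b), we may break ties lexicographically, by (a). There are $\prod_i\binom Q{k_i}$ ways to specify which children collide in each frame, and they give distinct forests of collisions. A specified forest occurs exactly when every non-colliding child holds at most $K$ contenders and every frame with $k_i=0$ holds more than $K$ in total. The non-colliding children partition the pending nodes. By the multinomial formula, the probability before conditioning, summed over these forests, is

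$$r!\,[z^r]\prod_{i=1}^n u_{k_i}(m_i)\,\frac{x_{m_i}^{K+1}}{x_{m_i+1}^{(K+1)k_i}}.$$

Each served collision is either pending now or a child in an earlier one of these frames. The fractions therefore telescope to $\prod_{m\in S}x_m^{K+1}$. Dividing by the probability of the event in (a) gives (2). ∎

By (a), the way BF or DF breaks ties does not affect the law of the sequence $(\xi_n,s_n)$. The next lemma states the only two properties of the weights that we need.

**Lemma 2.** *For $m\le m'$, all $k$ and all $i>j$,*

$$u_k(m)\succeq u_k(m')\succeq0, \tag{3}$$

$$u_i(m)\,u_j(m')\succeq u_j(m)\,u_i(m'). \tag{4}$$

*Proof.* Put $x=x_{m+1}$ and $y=x_{m'+1}$. These are positive multiples of $z$ with $x\succeq y$, which gives (3). For $j\ge1$, the two sides of (4) are a common polynomial with nonnegative coefficients multiplied by

$$\big(x^{K+1}e_K(y)\big)^{i-j}\quad\text{and}\quad\big(y^{K+1}e_K(x)\big)^{i-j},$$

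respectively. The inequality follows from $x^{K+1}y^l\succeq y^{K+1}x^l$ for $l\le K$. The case $j=0$ is proved in Appendix A. For $Q=2$ and $K=1$ it is just (3), since $U_0$ is constant. ∎

**Definition 6.** Fix a *continuation rule*, either BF or DF. Let $f_\omega(S)$ be the product in (2) when this rule starts from $S$ and observes the letters $\omega$. Set $f_\omega(S)=0$ if $\omega$ does not exhaust $S$ exactly at its end. This condition depends on $S$ only through $|S|$. Write $S\le S'$ if the multisets have equal size and their sorted lists are ordered coordinatewise.

**Lemma 3.** *For either continuation rule, $S\le S'$ implies $f_\omega(S)\succeq f_\omega(S')$.*

*Proof.* The rule selects the minima of both multisets, or the maxima of both. Hence the selected levels satisfy $m_1\le m_1'$, and deleting them preserves the relation $\le$. So does inserting $k_1$ copies of $m_1+1$ and of $m_1'+1$, respectively. By induction, $m_i\le m_i'$ for all $i$. Now apply (3) to each factor. ∎

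We can now exchange two consecutive frames.

**Lemma 4.** *Let $a$ and $b$ be pending after some history, with $|a|<|b|$. Let $\omega^{ab}$ be the complete word obtained by serving $a$, then $b$, and then following the continuation rule. Define $\omega^{ba}$ likewise. Conditionally on the history, $\omega^{ba}\le_{\rm st}\omega^{ab}$.*

*Proof.* Let $m=|a|$ and $m'=|b|$. Let $S_{ij}$ consist of the levels of the other pending collisions, $i$ copies of $m+1$, and $j$ copies of $m'+1$. By (2), when $a$ is served first, the remaining letters are $(i,j,\omega)$ with probability

$$p(i,j,\omega)=c(S,r)\,\big[z^{\,r-(K+1)|S|}\big]\,u_i(m)\,u_j(m')\,f_\omega(S_{ij}).$$

When $b$ is served first, the same letters have probability $p(j,i,\omega)$.

For $i>j$ we have $S_{ij}\le S_{ji}$. Lemma 3 and (4) then give $p(i,j,\omega)\ge p(j,i,\omega)$. If $\eta$ denotes the letters of the history, the conditional expectations satisfy

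$$\mathrm E\Phi(\omega^{ab})-\mathrm E\Phi(\omega^{ba})=\sum_\omega\sum_{i>j}\big(p(i,j,\omega)-p(j,i,\omega)\big)\big(\Phi(\eta,i,j,\omega)-\Phi(\eta,j,i,\omega)\big).$$

Both factors are nonnegative when $\Phi$ is nondecreasing. ∎

The next lemma passes from one interchange to arbitrary orders. We will use it again for the access delay.

**Lemma 5.** *Let $\Psi$ be a bounded function of $(\xi_n,s_n)_{n\le W}$. Suppose that in every situation of Lemma 4, for both continuation rules, the conditional mean of $\Psi$ under $ab$ is at least that under $ba$. Then every order $\sigma$ satisfies*

$$\mathrm E_{\rm DF}\Psi\le\mathrm E_\sigma\Psi\le\mathrm E_{\rm BF}\Psi.$$

*Proof.* We first treat a single deviation. Fix a rule, a history and a pending collision $v$. Say that a collision *outranks* $v$ if its level is strictly smaller (for BF) or strictly larger (for DF). For $0\le k\le\infty$, let $\pi_k$ proceed as follows:

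1. Follow the rule as long as fewer than $k$ steps have been made and some pending collision outranks $v$.
2. Serve $v$.
3. Follow the rule to the end.

Thus $\pi_0$ deviates to $v$ at once, while $\pi_\infty$ obeys the rule up to ties.

The orders $\pi_k$ and $\pi_{k+1}$ coincide unless $v$ is still pending and outranked after $k$ steps. In that case, let $v'$ be the choice of the rule. Then $\pi_{k+1}$ serves $v'$ and next $v$, while $\pi_k$ serves $v$ first. After $v$ has been served, $v'$ is still a valid choice for the rule. Indeed, the children of $v$ have level $|v|+1$, which exceeds $|v'|$ for BF and is at most $|v'|$ for DF. Since ties do not matter, we may assume that $\pi_k$ serves $v'$ next.

By hypothesis, the conditional mean of $\Psi$ under $\pi_k$ is therefore nondecreasing in $k$ for BF and nonincreasing for DF. It converges to the mean under $\pi_\infty$, because $\pi_k$ and $\pi_\infty$ agree when $W\le k$. So one deviation cannot raise the mean for BF, and cannot lower it for DF.

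Now condition on the seed of $\sigma$. Let $\sigma_n$ follow $\sigma$ for $n$ steps and the rule afterwards. Then $\sigma_{n+1}$ differs from $\sigma_n$ by one deviation, $\sigma_0$ is the rule, and $\sigma_n$ agrees with $\sigma$ when $W\le n$. Letting $n\to\infty$ completes the proof. ∎

**Theorem 1.** *For fair splitting, all $Q\ge2$, $K\ge1$, $N>K$, and every order $\sigma$,*

$$\omega^{\rm DF}\le_{\rm st}\omega^\sigma\le_{\rm st}\omega^{\rm BF}.$$

*In particular, the peak number of pending collisions is stochastically smallest under DF and largest under BF.*

*Proof.* Apply Lemmas 4 and 5 with $\Psi=\Phi(\omega)$. The peak $\max_{n\le W}(C_\omega(n)-n)$ is nondecreasing in $\omega$. ∎

It remains to bring back the time slots.

**Theorem 2.** *For fair splitting, all $Q\ge2$, $K\ge1$, $N>K$, all capacities $(G_t)$ and every delay $\delta\ge1$, each schedule in the sense of Definition 2 satisfies*

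$$\Pr\{T\le t\}\le\Pr\{T^*\le t\}\qquad\text{for all }t.$$

*Proof.* For a word $\omega$, define $\nu_t(\omega)=0$ for $t\le0$ and

$$\nu_t=\min\{\nu_{t-1}+G_t,\;C_\omega(\nu_{t-\delta})\}\qquad(t\ge1). \tag{5}$$

Since $C_\omega(n)$ is nondecreasing in both $n$ and $\omega$, induction shows that $\nu_t(\omega)$ is nondecreasing in $\omega$. It never exceeds the length $|\omega|$. Hence $\Phi_t(\omega)=\mathbf 1\{\nu_t(\omega)=|\omega|\}$ is nondecreasing.

Given a schedule, list its frames slot by slot, and within a slot by level and then lexicographically. If the schedule stops serving forever, complete the list by BF. Each entry is determined by the seed and the outcomes of the earlier entries, so the list defines an order $\sigma$.

Let $n_t$ be the number of frames served by the end of slot $t$. By that slot, exactly $C_{\omega^\sigma}(n_{t-\delta})$ collisions have become available. Thus

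$$n_t\le\min\{n_{t-1}+G_t,\;C_{\omega^\sigma}(n_{t-\delta})\}, \tag{6}$$

and $n_t\le\nu_t(\omega^\sigma)$ by induction.

For the FIFO schedule, the available collisions form an initial segment of the queue, so (6) is an equality. Its order is BF, because new collisions join the queue behind all those already detected. Theorem 1 now gives

$$\Pr\{T\le t\}\le\mathrm E\Phi_t(\omega^\sigma)\le\mathrm E\Phi_t(\omega^{\rm BF})=\Pr\{T^*\le t\}.\qquad∎$$

The FIFO schedule uses neither $N$ nor the future capacities. By conditioning, it remains optimal when these are random and independent of the strings.

#### 2) Mean

We now evaluate the optimum in the basic setting. Put $\lambda_m=\min(2^m,N^22^{-m})$.

**Lemma 6.** *For $Q=2$, $K=1$ and $N\ge2$, we have $\lambda_m/11\le\mathrm EX_m\le\lambda_m$ and $\operatorname{Var}X_m\le\mathrm EX_m$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *In the basic setting, uniformly over $N\ge2$ and $1\le G\le N$,*

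$$\mathrm ET^*=\frac{\mathrm EW}{G}+2\log_2G+O(1).$$

*Proof. Upper bound.* Call a slot $t\le T^*$ *partial* if it carries fewer than $G$ frames. At most $W/G$ slots are not partial.

A partial slot serves all pending collisions. Let $m$ be their smallest level. No collision at level $m+1$ has been served before, so each of them is pending or is a child of a pending collision. Hence $X_{m+1}<2G$. The slot completes level $m$, so different partial slots have different values of $m$. At most one of these values has $X_{m+1}=0$. Therefore

$$\mathrm ET^*\le\frac{\mathrm EW}G+1+\sum_m\Pr\{1\le X_m<2G\}.$$

Each interval $[y,2y)$ contains $\lambda_m$ for at most two levels. We split the sum into three ranges and use Lemma 6.

- If $\lambda_m<1$, the term is at most $\lambda_m$. These terms sum to $O(1)$.
- If $\lambda_m\ge44G$, then $\mathrm EX_m\ge4G$, and Chebyshev's inequality bounds the term by $44/\lambda_m$. These terms also sum to $O(1)$.
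- There are at most $2\lceil\log_2(44G)\rceil$ other levels.

*Lower bound.* For $G<4$, use $T^*\ge W/G$. Otherwise let $t_0=\lfloor\log_2G\rfloor-2$. Slot $t$ carries at most $2^{t-1}$ frames, so the first $t_0$ slots carry fewer than $G/4$ in total.

Let $r_t$ be the number of contenders remaining after slot $t$. A frame decodes at most two, so $r_{t_0}\ge N-G/2\ge G/2$. Let $\theta$ be the first $t\ge t_0$ with $r_t\le4G$. Since a slot decodes at most $2G$ contenders, $G/2\le r_\theta\le4G$. If $W'$ frames are served after slot $\theta$, then

$$W-W'\le G/4+G(\theta-t_0). \tag{7}$$

Condition on the history up to $\theta$ and on the assignment of contenders to pending nodes. The unused symbols are independent and uniform. A collision of size $n$ is resolved by exactly $n-1$ splits into two nonempty parts, and each frame makes such a split with probability at least $1/2$. Hence $\mathrm EW'\le8G$.

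We can also form at least $r_\theta/3\ge G/6$ disjoint pairs of contenders, each pair lying in one pending node. The numbers of frames needed to separate the pairs are independent geometric variables with parameter $1/2$. The frames of one pair occupy different slots. The maximum of $n$ such variables has mean at least $\log_2n$, by comparison with exponential variables of rate $\ln2$. Thus $\mathrm E(T^*-\theta)\ge\log_2(G/6)$. Together with (7), this gives $\mathrm ET^*\ge\mathrm EW/G+2\log_2G-14$. ∎

For comparison, Graham's argument [11] bounds the mean of every schedule that fills its slots as far as possible by $\mathrm EW/G+2\log_2N+O(1)$. Among such schedules, the gain in the mean is therefore at most logarithmic. We next compute the gain over MP-CTA.

**Definition 7.** Let $\iota(n)=\lceil n/G\rceil-n/G$ and

$$\kappa_G=\frac{G-1}{2G}+\lim_{n\to\infty}\frac1n\sum_{m<n}\iota(2^m).$$

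The limit exists because $2^m\bmod G$ is eventually periodic.

**Theorem 4.** *In the basic setting, for fixed $G$ and $N\to\infty$,*

$$\mathrm ET^{\rm MP}-\mathrm ET^*=(\kappa_G+o(1))\log_2N.$$

*Proof.* By (1) and Theorem 3, the difference is $\sum_m\mathrm E\,\iota(X_m)+O_G(1)$. Put $L=\log_2N$ and fix $0<\varepsilon<1/2$.

For $m\le(1-\varepsilon)L$, a union bound gives $\Pr\{X_m\ne2^m\}\le N^2\exp(-(N-1)N^{\varepsilon-1})$. Hence $\mathrm E\,\iota(X_m)=\iota(2^m)+o(1)$, uniformly in this range.

For $(1+\varepsilon)L\le m\le(2-\varepsilon)L$, let $Y$ count the nodes at level $m-1$ with exactly two contenders. For large $N$ we have $\lambda_{m-1}=N^22^{1-m}\ge N^\varepsilon$. The expected number of nodes at that level with three or more contenders is at most $N^34^{1-m}\le2N^{-\varepsilon}\lambda_{m-1}$. Lemma 6 and the inequalities of Chebyshev and Markov show that $Y\to\infty$ in probability, uniformly in $m$.

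Given the occupancies at level $m-1$, the variable $X_m$ is the sum of a $\mathrm{Bin}(Y,1/2)$ variable and an independent one. For each $G$th root of unity $\zeta\ne1$, it follows that

$$|\mathrm E\zeta^{X_m}|\le\mathrm E\,|(1+\zeta)/2|^Y\to0.$$

So $X_m\bmod G$ is asymptotically uniform, and $\mathrm E\,\iota(X_m)\to(G-1)/(2G)$, uniformly in this range.

The levels $m>2L$ contribute at most $\sum_{m>2L}\lambda_m\le2$. The remaining $3\varepsilon L+O(1)$ levels contribute at most one each. Divide by $L$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

### B. Access Delay

The resolution time is the delay of the last contender. We now consider a typical one.

**Definition 8.** Choose a contender uniformly, independently of everything else. Let $J^\sigma$ be the position, in the order $\sigma$, of the frame in which it is decoded.

When exactly one frame is served in every slot, $J^\sigma$ is the access delay of [3].

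**Theorem 5.** *For fair splitting with $K=1$ and $Q\in\{2,3\}$, every $N\ge2$ and every order $\sigma$,*

$$J^{\rm DF}\le_{\rm st}J^\sigma\le_{\rm st}J^{\rm BF}.$$

*For every $Q\ge4$, this statement fails at $N=5$.*

*Proof.* Fix $n$ and let $\Psi=-(s_1+\dots+s_{\min(n,W)})$, so that $\Pr\{J^\sigma\le n\}=-\mathrm E_\sigma\Psi/N$. We check the hypothesis of Lemma 5.

Run the continuations $ab$ and $ba$ on the same tree. Their first $n$ frames form the same set, unless the history has exactly $n-1$ frames. In that case the difference of the conditional means of $\Psi$ is $\mathrm E[\varphi(n_b)-\varphi(n_a)]$. Here $\varphi(i)=i(1-1/Q)^{i-1}$ is the mean number decoded in a frame with $i$ contenders.

By Lemma 1(a), for $i,j\ge2$ the conditional probability of $(n_a,n_b)=(i,j)$ has the form

$$p_{ij}=\gamma(i+j)\,\frac{Q^{-|a|i-|b|j}}{i!\,j!}$$

for some function $\gamma\ge0$. Thus $p_{ij}\ge p_{ji}$ for $i>j$. The difference of the means equals

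$$\sum_{i>j\ge2}(p_{ij}-p_{ji})\big(\varphi(j)-\varphi(i)\big). \tag{8}$$

For $Q\le3$ and $i\ge2$, we have $\varphi(i+1)/\varphi(i)=(1+1/i)(1-1/Q)\le1$. So (8) is nonnegative, and Lemma 5 applies.

For $Q\ge4$ and $N=5$, only $(i,j)=(3,2)$ can contribute, and $\varphi(3)>\varphi(2)$. Lemma 5 applied to $-\Psi$ reverses both inequalities. Moreover, (8) is strictly negative at a history with $S=\{1,2\}$ and $r=5$, which has positive probability. Hence the law of $J^\sigma$ depends on $\sigma$, and the original inequalities cannot hold as well. ∎

**Corollary 1.** *Let $K=1$, $Q\le3$, $\delta=1$ and $G_t\equiv G$. Let $D$ be the slot in which the chosen contender is decoded, under a schedule that fills every slot as far as possible. Let $D^*$ be this slot under FIFO. Then*

$$\mathrm EJ^{\rm DF}/G\le\mathrm ED\le\mathrm ED^*+\log_QN+3.$$

*Proof.* Let $\sigma$ be the order of the schedule, and let $h$ be the level at which the contender is decoded. Each slot before $D$ is full or serves one of the first $h-1$ collisions of that contender. Hence $J^\sigma/G\le D\le J^\sigma/G+h$. Also $\mathrm Eh\le\sum_{m\ge0}\min(1,NQ^{-m})\le\log_QN+3$. Apply Theorem 5 and $J^{\rm BF}/G\le D^*$. ∎

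In this setting, the schedule that is best for the last contender is thus, up to $\log_QN+3$ slots, the worst of these schedules for the mean access delay.

### C. Other Branching Trees

Finally, we identify what separates contention trees from Example 1.

**Definition 9.** Consider an almost surely finite tree in which nodes reproduce independently, and a node at level $m$ has $k$ children with probability $P_m(k)$. Serving a node reveals its children. Assume that $0<P_m(0)<1$ for $m\ge1$, and that the root has two or more children with positive probability. For $m\ge1$, put

$$u_k(m)=\frac{P_m(k)\,P_{m+1}(0)^k}{P_m(0)}.$$

**Theorem 6.** *The conclusions of Theorems 1 and 2 hold for such a tree if*

$$u_i(m)\,u_j(m+1)\ge u_j(m)\,u_i(m+1)\qquad\text{for all }m\ge1,\ i>j\ge0. \tag{9}$$

*If nodes below the root have at most two children, then (9) is also necessary for $\omega^\sigma\le_{\rm st}\omega^{\rm BF}$ to hold for all orders $\sigma$.*

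*Proof.* Once the root has been served, telescoping gives

$$\prod_iP_{m_i}(k_i)=\prod_{m\in S}P_m(0)\prod_iu_{k_i}(m_i),$$

which replaces (2). Ties are again irrelevant. Since $u_0=1$, the case $j=0$ of (9) gives (3). Inequality (4) is trivial if $u_i(m')=0$. Otherwise $u_i$ is positive on the levels from $m$ to $m'$, and $u_j/u_i$ is nondecreasing there by (9), which gives (4). Lemmas 3–5 and Theorems 1 and 2 use nothing else.

For necessity, fix $m\ge1$ and $2\ge i>j\ge0$. With positive probability, BF observes letters $\eta$ after which exactly one node $a$ is pending at level $m$ and at least one is pending at level $m+1$. Let $b$ be the first of the latter. Let $\sigma$ follow BF, except that after $\eta$ it serves $b$ and then $a$.

Consider the complete word $\omega^+=(\eta,i,j,0,\dots,0)$ and the nondecreasing function $\Phi(\omega)=\mathbf 1\{\omega\ge\omega^+\}$. A word that starts with $\eta$ and dominates $\omega^+$ has the form $(\eta,i',j',0,\dots,0)$, with $i'+j'=i+j$ and $i'\ge i$. Since $i'\le2$ and $i>j$, this forces $i'=i$. Hence $\mathrm E\Phi(\omega^{\rm BF})-\mathrm E\Phi(\omega^\sigma)$ is a positive multiple of the left side of (9) minus its right side. ∎

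If nodes below the root have at most one child, the tree is a set of independent jobs. Then $u_1(m)$ is the ratio of the probabilities that a job has length $m+1$ and length $m$. Condition (9) says that the job length is log-concave. Theorem 6 thus extends the discrete-time form of Weber's log-concave makespan theorem [12], for jobs with no prior service, to jobs that branch.

## IV. Numerical Values

All values in this section are exact.

### A. A Small Instance

Take the basic setting with $N=7$ and $G=2$. Suppose that after three slots nobody has been decoded, and that the pending collisions have levels 2, 3 and 3. Two of them hold pairs and one holds a triple. By Lemma 1, the triple is in these nodes with probabilities $\frac12,\frac14,\frac14$.

Finishing in two more slots requires two frames in each, with the triple served in the first. Given this, the probability of finishing is $\frac34(\frac12)^3=\frac3{32}$. Table II shows the resulting conflict between finishing early and decoding early.

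**Table II. Three choices for the fourth slot**

| Schedule | Levels served | Probability of finishing by slot 5 | Mean number decoded in slot 4 |
|---|---|---|---|
| FIFO | 2, 3 | 9/128 | 29/16 |
| Deepest first | 3, 3 | 6/128 | 30/16 |
| MP-CTA | 2 | 0 | 14/16 |

### B. Cost of the Level Barrier

Table III lists the constant of Theorem 4. It is small when $G$ is a power of two, because the large full levels then fit exactly into time slots.

**Table III. Extra slots of MP-CTA per doubling of $N$, asymptotically**

| $G$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\kappa_G$ | 1/4 | 5/6 | 3/8 | 9/10 | 11/12 | 23/21 | 7/16 |

## V. Conclusion

For fair contention trees served in whole frames, a first-in first-out queue maximizes the probability of completing the tree by every deadline, on any number of channels. This confirms the intuition behind MP-CTA, provided that time slots may mix levels. The conclusion does not carry over to the access delay of a typical contender.

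Our results do not cover biased splitting, feedback that reveals collision sizes, or new arrivals. In those models a newly detected collision can deserve priority over an older one, so the natural priority order is no longer first-in first-out. The passage from orders to schedules in Theorem 2 would then need a different argument.

## Appendix A. The Case $j=0$ of Lemma 2

Let $A(t)=e_K(t)^{Q-i}=\sum_s\alpha_st^s$ and $e_K(t)^i=\sum_{l=0}^{Ki}\beta_lt^l$. Let $\Omega(t)$ be the part of $e_K(t)^Q$ of degree greater than $K$. After multiplication by a positive monomial, the claim becomes

$$x^{(K+1)i}A(x)\,\Omega(y)\succeq y^{(K+1)i}A(y)\,\Omega(x). \tag{10}$$

Put $A_k(t)=\sum_{s\ge0}\alpha_{s+k}t^s$ and $k_l=\max(K+1-l,0)$. Then

$$\Omega(t)=\sum_{l=0}^{Ki}\beta_l\,t^{\,l+k_l}A_{k_l}(t).$$

Since $l+k_l=\max(K+1,l)\le(K+1)i$, we have

$$x^{(K+1)i}y^{\,l+k_l}\succeq y^{(K+1)i}x^{\,l+k_l}. \tag{11}$$

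The coefficients of $e_K$ are nonnegative, log-concave and without internal zeros. Products of polynomials preserve this property [17], so $(\alpha_s)$ has it too. Consequently $\alpha_s\alpha_{s'+k}\ge\alpha_{s'}\alpha_{s+k}$ for $s>s'$ and $k\ge0$. It follows that

$$A(x)A_k(y)-A(y)A_k(x)=\sum_{s>s'}(\alpha_s\alpha_{s'+k}-\alpha_{s'}\alpha_{s+k})(x^sy^{s'}-y^sx^{s'})\succeq0.$$

Multiply the inequality $A(x)A_{k_l}(y)\succeq A(y)A_{k_l}(x)$ by (11) and by $\beta_l$, and sum over $l$. This gives (10). ∎

## Appendix B. Proof of Lemma 6

With $p=2^{-m}$, we have $\mathrm EX_m=2^m\Pr\{\mathrm{Bin}(N,p)\ge2\}$. This probability is at most $\min(1,N^2p^2)$. For $p\le1/N$, it is at least

$$\binom N2p^2(1-1/N)^{N-2}\ge\frac{N^2p^2}{4e}.$$

For $p\ge1/N$, it is at least $1/(4e)$ by monotonicity in $p$. Since $4e<11$, the bounds on the mean follow.

Multinomial counts are negatively associated [18]. The indicators $\mathbf 1\{n_v\ge2\}$ at one level therefore have nonpositive covariances, which gives $\operatorname{Var}X_m\le\mathrm EX_m$. ∎
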